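# EXPONENTIAL RATES AND THE PRICE OF ADAPTATION IN SELECTING THE BEST QUANTUM POPULATION

Claude

*Autonomous unpublished manuscript*

Each of $k$ populations supplies copies of a quantum state from a one-parameter family, and the population with the largest parameter is to be selected by an arbitrary joint measurement. For smooth families of positive definite states in finite dimension, the best exponential rate of the error probability is found to leading order in the gap. This is done when the parameter values are known up to their order, when only a lower bound on the gap is known, and when the gap is unknown. The three answers involve three different generalizations of Fisher information, and we determine when they coincide. An exponential family of such states admits an adaptive selection rule iff it is commutative and the two smallest sample sizes are asymptotically equal. For pure normal states the indifference zone problem is solved for every gap. The optimal rate is $4\pi/(\pi+4)$ times that of the natural rule.

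## 1. INTRODUCTION

In a classical decision problem with finitely many distributions, the exponential rate of the error probability is fixed by the two distributions that are hardest to separate. This was shown by Chernoff [5] and by Krafft and Puri [12]. Liese and Miescke [14] applied the principle to the selection of the best of $k$ populations. They asked whether a rule can be adaptive in the sense of Rukhin [17], that is, whether it can attain the optimal rate without knowing the parameter values. For exponential families they proved that this is possible exactly when the two smallest sample sizes are asymptotically equal. In that case neither knowledge of the values nor an indifference zone in the sense of Bechhofer [3] improves the rate.

We determine the value of such knowledge when the observations are quantum states, of which distributions on a finite set are the commuting case. The two-point principle holds for finitely many simple quantum hypotheses, by Audenaert et al. [1], Nussbaum and Szkoła [16] and Li [13]. It can fail for composite hypotheses, as Mosonyi, Szilágyi and Weiner [15] showed. The bounds in [9] and the regularized formulas in [8] do not evaluate the rates needed here.

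Let $\rho_\eta$ be a smooth family of positive definite density matrices. Let $\gamma_1\le\gamma_2$ be the two smallest sampling fractions, and put $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. Let first the sample size tend to infinity and then the gap $\delta$ tend to zero. The optimal rates near a given parameter value, divided by $\delta^2$, become

$$\frac{\gamma_1+\gamma_2}{8}\,W,\qquad \frac{\gamma}{2}\,V,\qquad \frac{\gamma}{2}\,J$$

for known values, for an indifference zone, and for an unknown gap, respectively. Here $W$ is the Wigner–Yanase information and $J$ is the information of the symmetric logarithmic derivative. The quantity $V$ is the value of a convex problem on the unit circle. In the commuting case all three equal the Fisher information. Otherwise $J<V\le W$, and $V=W$ iff an explicit trigonometric sum is nonnegative.

The first of these rates is essentially contained in [1, 13, 16]. The other two are our main results. The closest work on the third is that of Hayashi [11], who obtained the bound $J/2$ for the large deviations of strongly consistent *estimators*. His fidelity argument needs outcomes that resolve intermediate parameter values. For a choice between two decisions it gives $2J$ in place of $J$, and since $W\le2J$ this does not restrict adaptation.

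Sections 2 and 3 contain general bounds. They use Hardy spaces [6] in the manner of complex interpolation, and a variant of Carleman's formula. Section 4 derives the three rates. Section 5 extends the theorem of Liese and Miescke and treats a normal example, in which the gap need not be small.

## 2. BOUNDS FOR CLASSIFICATION INTO SETS OF STATES

A state is a positive operator of trace one on a separable Hilbert space. Let $\mathcal S_1,\dots,\mathcal S_k$ be nonempty sets of states of finite rank. A rule is a tuple $M=(M_1,\dots,M_k)$ of positive operators with sum $I$. It decides for $\mathcal S_i$ with probability $\operatorname{Tr}\rho M_i$. The minimax risk is

$$r=\inf_M\ \max_i\ \sup_{\rho\in\mathcal S_i}\,(1-\operatorname{Tr}\rho M_i).$$

The trace norm and the Hilbert–Schmidt norm are written $\|\cdot\|_1$ and $\|\cdot\|_2$.

Let $\mathbb T$ be the unit circle and $\mathbb T_\pm=\{\zeta\in\mathbb T:\pm\operatorname{Re}\zeta>0\}$. Put $s=\pm1$ on $\mathbb T_\pm$. Integrals without a differential refer to the uniform probability on $\mathbb T$, and relations on $\mathbb T$ hold almost everywhere. $H^2$ is the Hardy space of the disc, and $H^2_0$ consists of its members that vanish at $0$.

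The Smirnov class $N^+$ consists of the holomorphic $f$ for which $\ln|f|$ is majorized by the Poisson integral of an integrable function. It is an algebra that contains $f$ and $e^f$ for every $f\in H^2$. A member of $N^+$ with bounded boundary values is bounded [6].

In the next theorem, $G(\zeta)$ and its adjoint need only be defined on the linear span $\mathcal D$ of the ranges of the states.

**Theorem 1.** Suppose that for every pair $i<j$ there are an integrable function $g_{ij}$ on $\mathbb T$ and an operator function $G$ on the disc with the following properties: $G(0)=I$, $\langle v,Gu\rangle\in N^+$ for $u,v\in\mathcal D$, and the boundary values satisfy

$$\operatorname{Tr}G^*\rho G\le e^{g_{ij}}\ \text{ on }\mathbb T_+\text{ for }\rho\in\mathcal S_i,\qquad \operatorname{Tr}G\rho G^*\le e^{g_{ij}}\ \text{ on }\mathbb T_-\text{ for }\rho\in\mathcal S_j .$$

Then $r\le4\sum_{i<j}\exp\int g_{ij}$.

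Proof. Fix $i<j$. After multiplying $G$ by a scalar outer function with value one at $0$, we may replace $g_{ij}$ by its mean. Let $R=\sum\lambda_a|u_a\rangle\langle u_a|$ and $S=\sum\lambda'_b|v_b\rangle\langle v_b|$ be spectral decompositions, with positive eigenvalues, of finite mixtures from $\mathcal S_j$ and $\mathcal S_i$, respectively.

The assumed inequalities extend to $R$ and $S$. Hence each function $\langle v_b,Gu_a\rangle$ is bounded, and its mean over $\mathbb T$ is $\langle v_b,u_a\rangle$. By the Schwarz inequality,

$$\sum_{a,b}\min(\lambda_a,\lambda'_b)|\langle v_b,u_a\rangle|^2\le\int_{\mathbb T_-}\operatorname{Tr}GRG^*+\int_{\mathbb T_+}\operatorname{Tr}G^*SG\le\exp\int g_{ij}.$$

Now apply Lemma 2 of the Appendix. □

**Theorem 2.** Let $X$ be a trace class operator function on the disc with $\operatorname{Tr}X=1$ and $\operatorname{Tr}AX\in N^+$ for all bounded $A$. Let $\ell\ge0$ be integrable on $\mathbb T$, with $\ell(-\bar\zeta)=\ell(\zeta)$ and Poisson integral $U$. Suppose that

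$$X=Y\rho^{1/2},\ \rho\in\mathcal S_1,\ \text{ on }\mathbb T_+,\qquad X=\rho^{1/2}Y,\ \rho\in\mathcal S_2,\ \text{ on }\mathbb T_-,$$

where $\rho$ and $Y$ may depend on $\zeta$, and $\|Y\|_2^2\le e^{\ell}$. Then

$$2\pi\sqrt r\ \ge\ \int_{-1}^1e^{-U(\mathrm it)/2}\,dt .$$

In particular, if a sequence of problems satisfies these conditions with $n\ell$ in place of $\ell$, then $\limsup_n-\frac1n\ln r_n\le\int\ell$.

Proof. Let $M$ have maximum risk $r'$, and put $f=\operatorname{Tr}M_1X$. We have $M_1^2\le I-M_2$ and $(I-M_1)^2\le I-M_1$. The Schwarz inequality therefore gives $|f|^2\le r'e^\ell$ on $\mathbb T_-$ and $|1-f|^2\le r'e^\ell$ on $\mathbb T_+$.

Let $H$ be holomorphic with $\operatorname{Re}H=U$ and $H(0)$ real. By the symmetry of $\ell$, $H$ is real on the vertical diameter. The functions $fe^{-H/2}$ and $(1-f)e^{-H/2}$ belong to $N^+$ and have bounded boundary values, so they are bounded. Integrate their sum along the vertical diameter. By Cauchy's theorem the path may be moved to $\mathbb T_-$ for the first function and to $\mathbb T_+$ for the second. Each integral then has modulus at most $\pi\sqrt{r'}$.

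The last assertion follows from the continuity of $U$ at $0$. □

## 3. A BOUND FOR ADAPTIVE RULES

Let $Q_{n,t}$ be states, where $t$ lies in a neighborhood of $0$. We have to decide between $t>0$ and $t<0$, and $|t|$ is a nuisance parameter.

**Assumption 1.** There is a constant $\kappa\ge0$ with the following property. For every $\varepsilon>0$ there are $t_0>0$ and, for all large $n$, trace class valued functions $X_n$, holomorphic near the disc $|z|\le t_0$, such that on this disc

$$X_n(0)=Q_{n,0},\qquad 0\le X_n(t)\le e^{n\varepsilon t^2}Q_{n,t}\ \ (t\text{ real}),\qquad \|X_n(z)\|_1\le e^{n(\kappa(\operatorname{Im}z)^2+\varepsilon|z|^2)} .$$

**Theorem 3.** Let Assumption 1 hold. For any sequence of tests with error probabilities $e_n(t)$, put

$$E(t)=\liminf_{n\to\infty}-\frac1n\ln\max(e_n(t),e_n(-t)).$$

Then $\liminf_{t\downarrow0}E(t)/t^2\le\kappa$.

Proof. Under $Q_{n,0}$ one of the two decisions has probability at least $1/2$ for infinitely many $n$. We keep only these $n$. By symmetry we may assume that this decision is "$t<0$", and we denote its operator by $M_n$. Put $f_n(z)=\operatorname{Tr}M_nX_n(z)$ and

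$$v_n(z)=\kappa(\operatorname{Im}z)^2+\varepsilon|z|^2-\frac1{2n}\ln\frac{|f_n(z)|^2+e^{-n^2}}2 .$$

The logarithm is smooth and subharmonic. Hence

$$v_n\ge0,\qquad \Delta v_n\le2\kappa+4\varepsilon,\qquad v_n(0)\le\frac{\ln8}{2n}.$$

For $0<t\le t_0$ we have $0\le f_n(t)\le e^{n\varepsilon t^2}e_n(t)$, so that $\liminf v_n(t)\ge E(t)$. Lemma 3 of the Appendix and Fatou's lemma give, with an absolute constant $C$,

$$\int_{t_1}^{t_0/e}\frac{E(t)}{t^2}\,\frac{dt}t\le(\kappa+2\varepsilon)\Big(\ln\frac{t_0}{t_1}+C\Big).\tag{1}$$

Divide by $\ln(t_0/t_1)$, and let first $t_1$ and then $\varepsilon$ tend to zero. □

**Remark.** Inequality (1) allows a test to exceed the rate $\kappa t^2$ at a chosen value of $t$. It limits the average excess over many scales of $t$. The necessary condition for adaptivity in [14], in contrast, compares two parameter values at a time.

## 4. APPLICATION TO THE SELECTION OF THE BEST POPULATION

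**Assumption 2.** The map $\eta\mapsto\rho_\eta$ from an open interval into the positive definite $d\times d$ states is twice continuously differentiable, has a nonvanishing derivative, and is a homeomorphism onto its image.

This assumption is in force throughout the section. Population $\pi_i$, $1\le i\le k$, has parameter $\eta_i$ and supplies $n_i$ copies, so that the sample is $\bigotimes_i\rho_{\eta_i}^{\otimes n_i}$. We assume $k\ge2$, $n=\sum n_i$ and $n_i/n\to\gamma_i$, with $0<\gamma_1\le\dots\le\gamma_k$. Put $n_{ij}=n_in_j/(n_i+n_j)$. The smallest of the limits of $n_{ij}/n$, $i\ne j$, is $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$.

Fix $\eta$, and write $\rho=\rho_\eta$ and $\rho'=d\rho_\eta/d\eta$. Matrix entries refer to an eigenbasis of $\rho$, with eigenvalues $p_a$. Let $L$ be the Hermitian solution of $\rho'=(L\rho+\rho L)/2$. Then $\operatorname{Tr}\rho L=0$, and we put

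$$J=\operatorname{Tr}\rho L^2=\operatorname{Tr}\rho'L=\sum_{a,b}\frac{2|\rho'_{ab}|^2}{p_a+p_b},\qquad W=4\|(\rho^{1/2})'\|_2^2=\sum_{a,b}\frac{4|\rho'_{ab}|^2}{(\sqrt{p_a}+\sqrt{p_b})^2}.$$

For matrix functions on $\mathbb T$ we introduce the norms

$$\|X\|_*^2=\int_{\mathbb T_-}\|\rho^{-1/2}X\|_2^2+\int_{\mathbb T_+}\|X\rho^{-1/2}\|_2^2,\qquad \|B\|^2=\int_{\mathbb T_-}\|B\rho^{1/2}\|_2^2+\int_{\mathbb T_+}\|\rho^{1/2}B\|_2^2 .$$

A real function $\theta\in L^2(\mathbb T)$ is called admissible if $\theta\ge1$ on $\mathbb T_+$ and $\theta\le-1$ on $\mathbb T_-$. With $Z$ running over the matrix valued space $H^2$, put

$$q(\theta)=\min_{Z}\|\theta\rho'-Z\|_*^2,\qquad V=2\min\{q(\theta):\theta\text{ admissible}\}.\tag{2}$$

Lemma 4 of the Appendix shows that the minimum is attained and that $q(s)=W/2$.

**Proposition 1.** We have $J\le V\le W\le2J$. Each of the equalities $J=V$ and $J=W$ holds iff $\rho$ and $\rho'$ commute. The equality $V=W$ holds iff

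$$\Phi(t):=\sum_{a,b}\frac{|\rho'_{ab}|^2\cos\big(\tfrac t4\ln(p_a/p_b)\big)}{(p_ap_b)^{1/4}(\sqrt{p_a}+\sqrt{p_b})}\ \ge\ 0\qquad\text{for all real }t.\tag{3}$$

Proof. Termwise comparison gives $J\le W\le2J$. It also shows that $J=W$ iff $\rho'_{ab}=0$ whenever $p_a\ne p_b$, that is, iff $\rho$ and $\rho'$ commute. Since $s$ is admissible, $V\le W$. By Lemma 4, $s$ is a minimizer iff (3) holds.

Let $h(\zeta)=\frac4\pi\arctan\zeta$. Then $h\in H_0^2$, $\operatorname{Re}h=s$ on $\mathbb T$, and $\int|h|^2=2$. Inserting $B=hL/2$ in formula (7) of the Appendix gives

$$q(\theta)\ge J\int|\theta|-J/2\ge J/2$$

for admissible $\theta$. Hence $V\ge J$. If $V=J$, the minimizer must be $s$, and so $J=W$. □

The next lemma supplies the lower bounds on the error in Theorems 4 and 5.

**Lemma 1.** Let $\theta$ be bounded and admissible, with $\theta(-\bar\zeta)=-\theta(\zeta)$. Let $u_1>0>u_2$ and $\varepsilon>0$. Suppose that $\mu$ is sufficiently close to $\eta$ and that $\delta>0$ is sufficiently small. Consider the parameter vectors with

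$$\eta_i=\mu+\delta u_i\theta(\zeta),\qquad i=1,2,\quad\zeta\in\mathbb T_+\cup\mathbb T_-,$$

and with fixed $\eta_3,\dots,\eta_k\le\mu$. The minimax error probability $r_n$ over these vectors satisfies

$$\limsup_{n\to\infty}-\frac1n\ln r_n\le\delta^2(\gamma_1u_1^2+\gamma_2u_2^2)(q(\theta)+\varepsilon).$$

Proof. Choose a polynomial $Z$ with $\|\theta\rho'-Z\|_*^2\le q(\theta)+\varepsilon/2$. The matrix $\rho$ is orthogonal to the traceless matrices in both inner products that occur in $\|\cdot\|_*$. Hence we may subtract $(\operatorname{Tr}Z)\rho$ and assume $\operatorname{Tr}Z=0$. The polynomial $-Z(-\bar\zeta)^*$ gives the same norm as $Z$, so after averaging we may assume that the two are equal. The integrand $\ell_0$ of $\|\theta\rho'-Z\|_*^2$ is then bounded and satisfies $\ell_0(-\bar\zeta)=\ell_0(\zeta)$.

Put $X_i=\rho_\mu+\delta u_iZ$ for $i=1,2$, and $X_i=\rho_{\eta_i}$ for $i>2$. As $\operatorname{Tr}X_i=1$, we have on $\mathbb T_-$, for $i=1,2$,

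$$\|\rho_{\eta_i}^{-1/2}X_i\|_2^2=1+\|\rho_{\eta_i}^{-1/2}(X_i-\rho_{\eta_i})\|_2^2=1+\delta^2(u_i^2\ell_0+o(1)).$$

This holds uniformly in $\zeta$ as $\mu\to\eta$ and $\delta\to0$. The same expansion holds for $\|X_i\rho_{\eta_i}^{-1/2}\|_2^2$ on $\mathbb T_+$. For $i>2$ these norms equal one. The last assertion of Theorem 2 now applies, with $X=\bigotimes_iX_i^{\otimes n_i}$ and $\ell=\delta^2(\gamma_1u_1^2+\gamma_2u_2^2)(\ell_0+\varepsilon/2)$. □

A configuration is a list $\alpha=(\alpha_1\le\dots\le\alpha_{k-1}<\alpha_k)$ of parameter values. Its gap is $\delta(\alpha)=\alpha_k-\alpha_{k-1}$. For a sequence $M$ of selection rules, let $e_n(M,\alpha)$ be the largest error probability over all assignments of these values to the populations. Put

$$E(M,\alpha)=\liminf_{n\to\infty}-\frac1n\ln e_n(M,\alpha),\qquad E^*(\alpha)=\sup_ME(M,\alpha).$$

We write $\alpha\to\eta$ if $\alpha_{k-1}$ and $\alpha_k$ tend to $\eta$ while the other values are fixed and smaller than $\eta$.

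**Theorem 4.** For known configurations,

$$\lim_{\alpha\to\eta}\frac{E^*(\alpha)}{\delta(\alpha)^2}=\frac{\gamma_1+\gamma_2}8\,W .$$

Proof. For the upper bound, use Lemma 1 with $\theta=s$, $u_1=-u_2=1/2$ and $\mu=(\alpha_{k-1}+\alpha_k)/2$.

For the lower bound, treat every distinct assignment as a class of its own. By Lemma 2, the assignment can be identified with error at most $4\sum\operatorname{Tr}R^{1/2}S^{1/2}$, where the sum runs over pairs of distinct sample states. Each term is a product over the copies, and

$$\operatorname{Tr}\rho_x^{1/2}\rho_y^{1/2}=1-\tfrac12\|\rho_x^{1/2}-\rho_y^{1/2}\|_2^2=1-(W/8+o(1))(x-y)^2\qquad(x,y\to\eta).$$

An exchange of the two largest values between $\pi_i$ and $\pi_j$ thus gives a term with rate $(\gamma_i+\gamma_j)(W/8+o(1))\delta(\alpha)^2$. The rates of all other terms stay bounded away from zero. □

Next let $r_n(\tau,\delta)$ be the minimax error probability over all vectors in $[\eta-\tau,\eta+\tau]^k$ whose largest component exceeds the others by at least $\delta$.

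**Theorem 5.** For every $\varepsilon>0$ there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$ and all sufficiently small $\delta>0$,

$$\limsup_{n\to\infty}\Big|-\frac{\ln r_n(\tau,\delta)}{n\delta^2}-\frac\gamma2V\Big|\le\varepsilon .$$

Proof. The form $q$ is convex, continuous and invariant under $\theta(\zeta)\mapsto-\theta(-\bar\zeta)$. By averaging and truncating a minimizer, we obtain functions $\theta$ as in Lemma 1 with $q(\theta)$ arbitrarily close to $V/2$. Take $\mu=\eta$, $\eta_3=\dots=\eta_k=\eta-\delta$, and

$$u_1=\gamma/\gamma_1,\qquad u_2=-\gamma/\gamma_2.\tag{4}$$

Then $u_1-u_2=1$ and $\gamma_1u_1^2+\gamma_2u_2^2=\gamma$. Lemma 1 gives the upper bound on the rate.

For the other direction, Lemma 4 provides $B\in H^2_0$ such that $y=\operatorname{Re}\operatorname{Tr}\rho'B$ satisfies

$$sy=|y|,\qquad 2\int|y|-\|B\|^2=V/2 .$$

We modify $B$ so that the sign condition holds in a neighborhood of $\eta$. Choose constants $c_\pm\ge0$ such that the function equal to $\pm(\|B(\zeta)\|_2+c_\pm)$ on $\mathbb T_\pm$ has mean zero. This function is the real part of some $f\in H_0^2$. For $\varepsilon'>0$ put $B_1=B+\varepsilon'fL/J$. Choose $\tau_0$ so that $|x-\eta|\le\tau_0$ implies

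$$\|\rho'_x-\rho'\|_2\le\varepsilon'/2,\qquad \operatorname{Tr}\rho_x'L\ge J/2,\qquad \rho_x\le(1+\varepsilon')\rho .$$

Since $\operatorname{Tr}\rho'_xL$ is real, we get $s\operatorname{Re}\operatorname{Tr}\rho_x'B_1\ge|y|$ for these $x$. Integration in $x$ gives

$$\operatorname{Re}\operatorname{Tr}(\rho_{\eta_i}-\rho_{\eta_j})B_1\ge\delta|y|$$

on $\mathbb T_+$ if $\pi_i$ is best, and on $\mathbb T_-$ if $\pi_j$ is best.

For $i<j$ let

$$G=\Big(I-\frac{\delta n_{ij}}{n_i}B_1\Big)^{\otimes n_i}\otimes\Big(I+\frac{\delta n_{ij}}{n_j}B_1\Big)^{\otimes n_j}$$

act on the samples from $\pi_i$ and $\pi_j$, and as the identity on the other samples. For real $c$,

$$\operatorname{Tr}(I+cB_1)\rho_x(I+cB_1)^*\le\exp\{2c\operatorname{Re}\operatorname{Tr}\rho_xB_1+c^2\operatorname{Tr}B_1\rho_xB_1^*\},$$

and likewise with $B_1^*$ in place of $B_1$. Hence the conditions of Theorem 1 hold with

$$\int g_{ij}=-\delta^2n_{ij}\Big(2\int|y|-(1+\varepsilon')\|B_1\|^2\Big).$$

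The bracket tends to $V/2$ as $\varepsilon'\to0$. □

**Remark.** The two parameter vectors given by $\theta=s$ and (4) yield the bound $\gamma W/2$. Condition (3) says exactly when this two-point bound is the local indifference zone rate. For $d=2$ and $p_1\ne p_2$ it reads

$$(\sqrt{p_1}+\sqrt{p_2})\,|\rho'_{11}|^2\ge4(p_1p_2)^{3/4}|\rho'_{12}|^2,$$

so both cases occur among noncommuting families. For a unitary family $e^{-\mathrm i\eta T}\rho_0e^{\mathrm i\eta T}$ the sum $\Phi$ has no constant term. It then takes negative values, and $J<V<W$.

Finally we consider rules that do not depend on the gap.

**Theorem 6.** For every sequence $M$ of selection rules and every $\eta$,

$$\liminf_{\alpha\to\eta}\frac{E(M,\alpha)}{\delta(\alpha)^2}\le\frac\gamma2J(\eta).$$

For every $0<\varepsilon<1$ there is one sequence $M$, which measures the copies separately, for which the left side is at least $(1-\varepsilon)\gamma J(\eta)/2$ at all $\eta$.

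Proof. Let $L_2$ be the Hermitian solution of $\rho''/2=L\rho L/4+L_2\rho+\rho L_2$. Taking traces gives $\operatorname{Tr}\rho L_2=-J/8$. Put

$$A(z)=(I+zL/2+z^2L_2)\rho^{1/2},\qquad X(z)=A(z)A(\bar z)^* .$$

For real $t$ we have $X(t)=\rho_{\eta+t}+o(t^2)$. Since $\rho$ is positive definite, $0\le X(t)\le e^{o(t^2)}\rho_{\eta+t}$. Moreover, $\|X(z)\|_1\le\|A(z)\|_2\|A(\bar z)\|_2$ and

$$\|A(z)\|_2^2=1+\tfrac J4(|z|^2-\operatorname{Re}z^2)+O(|z|^3)=1+\tfrac J2(\operatorname{Im}z)^2+O(|z|^3).$$

With $u_1,u_2$ from (4), let $Q_{n,t}$ be the sample state in which $\eta_1=\eta+u_1t$, $\eta_2=\eta+u_2t$, and the other populations carry $\alpha_1,\dots,\alpha_{k-2}$. Define $X_n(z)$ by replacing each factor $\rho_{\eta+u_it}$ with $X(u_iz)$. Then Assumption 1 holds with $\kappa=\gamma J/2$. A correct selection determines the sign of $t$, and the gap is $|t|$. Theorem 3 gives the first assertion.

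For the second we use two-stage measurement, a standard device of quantum estimation [2, 11]. On $\lfloor\varepsilon n_i\rfloor$ copies from $\pi_i$, measure the members of a basis of the Hermitian matrices in equal shares. The sample means give an estimate $\hat\rho_i$. Let $\xi_i$ minimize $\|\hat\rho_i-\rho_\xi\|_2$ to within $1/n$. Hoeffding's inequality and Assumption 2 give

$$P(|\xi_i-\eta_i|>w)\le Ce^{-cnw^2}$$

for small $w$ and large $n$, with constants that are locally uniform in $\eta_i$. On each remaining copy measure the observable $\xi_iI+L(\xi_i)/J(\xi_i)$. Select the population with the largest mean outcome.

Given $\xi_i$ with $|\xi_i-\eta_i|\le w$, the outcomes are independent and bounded. Their mean is $\eta_i+O(w^2)$ and their variance is $1/J(\eta_i)+O(w)$. A small fixed $w$ shows that the probability of selecting one of the $k-2$ lowest populations has a rate bounded away from zero as $\alpha\to\eta$.

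For the two best populations $\pi_i,\pi_j$, take $w=\delta^{2/3}$ with $\delta=\delta(\alpha)$. The first stage then fails with a rate at least $c\delta^{4/3}$, and the bias is $o(\delta)$. By Bernstein's inequality, the two means are in the wrong order with a rate at least

$$(1-\varepsilon)\frac{\gamma_i\gamma_j}{\gamma_i+\gamma_j}\Big(\frac J2+o(1)\Big)\delta^2 .$$

This proves the second assertion. □

## 5. ADAPTIVE SELECTION IN EXPONENTIAL FAMILIES

**Definition 1.** A sequence $M$ of selection rules is *adaptive* if $E(M,\alpha)=E^*(\alpha)$ for all configurations $\alpha$.

Under Assumption 2, Theorems 4 and 6 give the exact local price of not knowing the configuration:

$$\sup_M\ \liminf_{\alpha\to\eta}\frac{E(M,\alpha)}{E^*(\alpha)}=\frac{4\gamma_1\gamma_2}{(\gamma_1+\gamma_2)^2}\cdot\frac{J(\eta)}{W(\eta)} .\tag{5}$$

The first factor is due to unequal sample sizes. The second lies in $[1/2,1]$ and is due to noncommutativity.

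Let $\rho_0$ be a positive definite $d\times d$ state, and let $T$ be Hermitian and not a multiple of $I$. The two usual quantum exponential families are

$$\rho_\eta=e^{-K(\eta)}\exp(\ln\rho_0+\eta T)\qquad\text{and}\qquad\rho_\eta=e^{-K(\eta)}e^{\eta T/2}\rho_0e^{\eta T/2},\tag{6}$$

where $\eta$ is real and $K$ normalizes the trace. The natural rule measures $T$ on every copy and selects the population with the largest sample mean.

**Theorem 7.** For either family in (6), an adaptive sequence of selection rules exists iff $\gamma_1=\gamma_2$ and $T$ commutes with $\rho_0$. The natural rule is then adaptive.

Proof. In both families $\operatorname{Tr}\rho_\eta T=K'(\eta)$ and $K''>0$, so Assumption 2 holds. By (5) and Proposition 1, adaptivity implies that $\gamma_1=\gamma_2$ and that $\rho_0$ commutes with $\rho_0'$.

The entry $(\rho'_0)_{ab}$ equals $(T-K'(0)I)_{ab}$ times a positive number. This number is the logarithmic mean of $p_a$ and $p_b$ in the first family and their arithmetic mean in the second. Hence $T_{ab}=0$ whenever $p_a\neq p_b$, so $T$ commutes with $\rho_0$.

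Conversely, if $T$ and $\rho_0$ commute, all states are diagonal in one basis, and only the diagonal of a rule matters. The problem is then that of a classical exponential family. For $\gamma_1=\gamma_2$ the natural rule is adaptive by Theorem 7 of [14]. □

**Example.** Let $\psi_\eta\in L^2(\mathbb R)$ be the square root of the density of $N(\eta,\sigma^2)$, with $\sigma$ known, and let $\rho_\eta=|\psi_\eta\rangle\langle\psi_\eta|$. These pure states are not covered by Assumption 2. Measuring position produces normal observations, and the natural rule based on them has the rate $\gamma\delta^2/(2\sigma^2)$ at gap $\delta$. Let $r_n(\delta)$ be the minimax error probability over all vectors in $\mathbb R^k$ with gap at least $\delta$.

**Theorem 8.** For pure normal states, every $k\ge2$ and every $\delta>0$,

$$\lim_{n\to\infty}-\frac1n\ln r_n(\delta)=\frac{4\pi}{\pi+4}\cdot\frac{\gamma\delta^2}{2\sigma^2}.$$

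Proof. Let $e(z)=(z^m/\sqrt{m!})_{m\ge0}\in\ell^2$, so that $\langle e(z),e(z')\rangle=e^{\bar zz'}$. For real $x$ put $\varphi_x=e^{-x^2/2}e(x)$. We have $\langle\psi_\eta,\psi_{\eta'}\rangle=\exp\{-(\eta-\eta')^2/(8\sigma^2)\}$.

Fix $i<j$. A comparison of inner products shows that, up to an isometry, the sample vector is $\varphi_x\otimes\chi$ with

$$x=\sqrt{n_{ij}}\,(\eta_i-\eta_j)/(2\sigma),$$

where $\chi$ depends only on $n_i\eta_i+n_j\eta_j$ and the other parameters. Put $a=\sqrt{n_{ij}}\,\delta/(2\sigma)$. Then $x\ge a$ if $\pi_i$ is best, and $x\le-a$ if $\pi_j$ is best.

Let $P(\zeta)=(1+\zeta)/(1-\zeta)$, so that $P(e^{\mathrm it})=\mathrm i\cot(t/2)$. Define a real function $\omega$ by $\mathrm i\omega=P(\zeta)$ on $\mathbb T_-$ and $\mathrm i\omega=P(-\zeta)$ on $\mathbb T_+$. It has mean zero, and

$$\int_{\mathbb T_\pm}\omega^2=\frac2\pi-\frac12=:c,\qquad \frac{4a^2}{1+c}=\frac{4\pi}{\pi+4}\cdot\frac{n_{ij}\delta^2}{2\sigma^2}.$$

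We first bound the error from above. For $\beta_1,\beta_2\in H^2_0$, define $Ge(z)=e^{\beta_2z}e(z+\beta_1)$, and let $G$ act as the identity on the second factor. Then $G(0)=I$, the matrix elements belong to $N^+$, and

$$\|G\varphi_x\|^2=e^{2x\operatorname{Re}(\beta_1+\beta_2)+|\beta_1|^2},\qquad\|G^*\varphi_x\|^2=e^{2x\operatorname{Re}(\beta_1+\beta_2)+|\beta_2|^2}.$$

Let $F\in H^2_0$ have imaginary part $\omega$, so that $\int|F|^2=4c$. For $b>0$ and $0<w<1$ choose

$$\beta_1=b\,(1-P(w\zeta)+F/2),\qquad\beta_2=b\,(P(-w\zeta)-1-F/2).$$

The real part of $P(w\zeta)$ is a Poisson kernel. Hence $s\operatorname{Re}(\beta_1+\beta_2)\le0$, and $\int|\operatorname{Re}(\beta_1+\beta_2)|\to2b$ as $w\uparrow1$. In the same limit, $\beta_1\to b(1+\bar F/2)$ in $L^2(\mathbb T_-)$ and $\beta_2\to-b(1+\bar F/2)$ in $L^2(\mathbb T_+)$. Theorem 1 therefore applies with

$$\int g_{ij}\to-4ab+(1+c)b^2 .$$

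For $b=2a/(1+c)$ this equals $-4a^2/(1+c)$. Summing over the pairs proves that the rate is at least the stated one.

For the converse, take $(i,j)=(1,2)$. Fix $\chi$ by setting $n_1\eta_1+n_2\eta_2=0$ and $\eta_3=\dots=\eta_k=-\delta$. With $b=a/(1+c)$ put

$$Z_1(\zeta)=a-\frac{2b}\pi\int_0^1\frac{t^2\,dt}{t^2+P(\zeta)^2},\qquad Z_2(\zeta)=-Z_1(-\zeta),\qquad D=Z_1-Z_2 .$$

These functions have only logarithmic singularities, at $\pm\mathrm i$, and belong to $H^2$. On $\mathbb T_+$ we have $P^2<-1$, so $Z_1$ is real and at least $a$ there. Likewise $Z_2\le-a$ on $\mathbb T_-$.

The Plemelj formula gives $|\operatorname{Im}Z_1|=b|\omega|$ on $\mathbb T_-$, and hence $|\operatorname{Im}D|=b|\omega|$ on all of $\mathbb T$. Also $D(0)=2(a-bc)=2b$. Therefore

$$\int|D|^2=D(0)^2+2\int(\operatorname{Im}D)^2=4b^2(1+c)=\frac{4a^2}{1+c}.$$

Now let

$$X=e^{-Z_1Z_2}\,|e(Z_2)\rangle\langle e(\bar Z_1)|\otimes|\chi\rangle\langle\chi| .$$

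This function is holomorphic and has trace one. Since $\ln\|X\|_1\le|Z_1|^2+|Z_2|^2$, every $\operatorname{Tr}AX$ belongs to $N^+$. On $\mathbb T_+$ we have $X=XR$ for a pure sample state $R$ in which $\pi_1$ is best. On $\mathbb T_-$ we have $X=RX$ for one in which $\pi_2$ is best. In both cases $\|X\|_2^2=e^{|D|^2}$.

Finally, $|D(-\bar\zeta)|=|D(\zeta)|$, and $|D|^2$ is $a^2$ times a fixed function. Theorem 2 with $\ell=|D|^2$ completes the proof. □

The factor in Theorem 8 is $1.7596\ldots$. The two states $\varphi_{\pm a}$ have squared overlap $e^{-4a^2}$, so the two-point principle would predict the factor $2$. On the other hand, the operator $X$ with $Z_1=Z_2=z\sqrt{n_{12}}/(2\sigma)$ verifies Assumption 1 with $\kappa=\gamma/(2\sigma^2)$. By Theorem 3, no single sequence of rules improves the rate of the natural rule by a fixed factor greater than $1$ at all gaps.

## APPENDIX

For positive operators $R=\sum\lambda_a|u_a\rangle\langle u_a|$ and $S=\sum\lambda'_b|v_b\rangle\langle v_b|$ of finite rank, in spectral form, put as in [16]

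$$\Lambda(R,S)=\sum_{a,b}\min(\lambda_a,\lambda_b')|\langle v_b,u_a\rangle|^2\ \le\ \operatorname{Tr}R^{1/2}S^{1/2}.$$

Dimension-free pairwise bounds of the following kind are due to Cheng and Liu [4]. We include a proof of the form that we need. It uses the inequality of Gao [10]: for a unit vector $w$ and projections $P_1,\dots,P_m$,

$$\|P_m\cdots P_1w\|^2\ge1-4\sum_l\|(I-P_l)w\|^2 .$$

**Lemma 2.** In the setting of Section 2, $r\le4\sum_{i<j}\sup\Lambda(R,S)$, where $S$ and $R$ run over the finite mixtures from $\mathcal S_i$ and $\mathcal S_j$.

Proof. The rules form a convex, weak* compact set on which each risk is affine and continuous. By the minimax theorem [7], it suffices to bound the Bayes risk of a finitely supported prior. This risk has the form $\sum_i\operatorname{Tr}R_i(I-M_i)$, where $R_i$ is a mixture from $\mathcal S_i$ multiplied by a weight of at most one.

List the eigenvectors $w_1,w_2,\dots$ of all the $R_i$ in decreasing order of their positive eigenvalues. Measure the projections onto them in turn, and decide for the class of the first success, or arbitrarily if there is none. By Gao's inequality, the error probability in the state $w_m$ is at most $4\sum_{l<m}|\langle w_l,w_m\rangle|^2$. Eigenvectors of the same $R_i$ contribute nothing. Multiplying by the eigenvalues and summing gives $4\sum_{i<j}\Lambda(R_j,R_i)$. Removing the weights can only increase this sum. □

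The next lemma adapts the idea behind Carleman's formula and the Phragmén–Lindelöf principle for a quadrant.

**Lemma 3.** Let $v\ge0$ be smooth on $|z|\le t_0$, with $\Delta v\le A$ for some $A\ge0$. For $0<t_1<t_0/e$ and an absolute constant $C$,

$$\int_{t_1}^{t_0/e}\frac{v(t)}{t^3}\,dt\le\frac A2\ln\frac{t_0}{t_1}+C\Big(A+\frac{v(0)}{t_1^2}\Big).$$

Proof. In the coordinates $z=e^{x+\mathrm i\phi}$ we have $v_{xx}+v_{\phi\phi}\le Ae^{2x}$. Put $g(x)=e^{-2x}\int_0^{\pi/2}v\sin2\phi\,d\phi$. Multiplying the inequality by $\sin2\phi$ and integrating twice by parts in $\phi$ gives

$$g''+4g'+2e^{-2x}\big(v(e^x)+v(\mathrm ie^x)\big)\le A .$$

The term $v(\mathrm ie^x)$ is nonnegative and may be dropped. Since $v-A|z|^2/4$ is superharmonic and $v\ge0$,

$$0\le g(x)\le2\pi\big(v(0)e^{-2x}+A/4\big).$$

Take a smooth function $0\le\chi\le1$ that equals one on $[\ln t_1,\ln t_0-1]$, vanishes outside $[\ln t_1-1,\ln t_0]$, and has its first two derivatives bounded by an absolute constant. Integration against $\chi$ gives

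$$2\int\chi e^{-2x}v(e^x)\,dx\le A\int\chi\,dx+\int g\,(4\chi'-\chi'')\,dx .$$

The last integrand vanishes outside two intervals of length one, and the assertion follows. □

For a matrix function $B\in H^2_0$ write $y_B=\operatorname{Re}\operatorname{Tr}\rho'B$.

**Lemma 4.** Under Assumption 2, for real $\theta\in L^2(\mathbb T)$,

$$q(\theta)=\max_{B\in H^2_0}\Big\{2\int\theta y_B-\|B\|^2\Big\}.\tag{7}$$

The minimum defining $V$ in (2) is attained. An admissible $\theta$ attains it iff the maximizer $B$ in (7) satisfies $sy_B\ge0$ and $\int\theta y_B=\int|y_B|$. Moreover $q(s)=W/2$, and $s$ is a minimizer iff (3) holds.

Proof. The Hilbert norms $\|\cdot\|$ and $\|\cdot\|_*$ are dual under the pairing $\int\operatorname{Tr}BX$, and the annihilator of $H^2$ is $H^2_0$. This gives (7). At the maximizer $q(\theta)=\int\theta y_B$, and the gradient of $q$ is $2y_B$.

Since $\rho'\ne0$, the form $q(\theta)$ is at least a positive multiple of the variance of $\theta$. An admissible $\theta$ has each sign on half of the circle, so its squared mean is at most twice its variance. Thus $q$ is coercive on the closed convex set of admissible functions, and a minimizer exists. It is characterized by $\int(\tilde\theta-\theta)y_B\ge0$ for all admissible $\tilde\theta$, which is equivalent to the stated condition.

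It remains to treat $\theta=s$. In $\|\cdot\|_*^2$ the entry $(a,b)$ has the weight $w=1/p_a$ on $\mathbb T_-$ and $w=1/p_b$ on $\mathbb T_+$. Let $h=\frac4\pi\arctan\zeta$ and $\lambda_{ab}=\frac14\ln(p_a/p_b)$. Put

$$z=\frac{p_a+p_b-2\sqrt{p_ap_b}\,e^{-\lambda_{ab}h}}{p_a-p_b}\in H^2 .$$

Here and below, quotients are understood as limits when $p_a=p_b$. Since $\bar h=2s-h$ on $\mathbb T$, substitution gives

$$w\,(s-\bar z)=\frac{2(e^{\lambda_{ab}h}-1)}{p_a-p_b}\in H_0^2 .$$

Hence $z$ is the weighted projection of $s$ onto $H^2$, and the maximizer in (7) has the entries $B_{ba}=\overline{\rho'_{ab}}\,w(s-\bar z)$. Combining the terms $(a,b)$ and $(b,a)$, we obtain

$$\operatorname{Tr}\rho'B=\sum_{a,b}|\rho'_{ab}|^2\,\frac{2\sinh(\lambda_{ab}h)}{p_a-p_b},\qquad sy_B=\Phi(\operatorname{Im}h).$$

On each half circle $\operatorname{Im}h$ runs through all real numbers. So $s$ is a minimizer iff $\Phi\ge0$.

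Finally, $\int\cosh(\lambda h)=1$ by the mean value property, and therefore $\int\cos(\lambda\operatorname{Im}h)=1/\cosh\lambda$. As $2\cosh\lambda_{ab}=(\sqrt{p_a}+\sqrt{p_b})(p_ap_b)^{-1/4}$, it follows that $q(s)=\int\Phi(\operatorname{Im}h)=W/2$. □
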